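\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Leave-One-Out Reweighting for Chromatic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse data can be compressed by coloring the graph of feature co-occurrences and keeping one active feature per color. The fidelity theorem of Feinberg and Bailis bounds the resulting error on unseen examples by a Good-Turing statistic of the training set. We prove this theorem from a single one-line inequality: the leave-one-out errors, shifted by one, are nonnegative weights of conditional mean one, so they can be averaged out against any function of the other examples. The proof is self-contained and uses no bounded-differences inequality, moment generating function or negative association. It gives the stated deviation term for the realized training set at every confidence level, which the original argument does not. It also replaces twice the maximum degree by the maximum degree.
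\end{abstract}

\section{Introduction}

In a wide, sparse dataset, most pairs of features are never active together. Chromatic Learning, due to Feinberg and Bailis \cite{cl}, takes advantage of this by properly coloring the graph of observed co-occurrences and treating each color class as one categorical variable. Information is lost only when an example contains two features of the same color. Theorem~1 of \cite{cl} says that, for a uniformly random proper coloring, this loss can be forecast by counting the rare pairs in the training set.

The difficulty in that theorem is statistical. The loss is governed by the \emph{missing mass}, the expected number of pairs in a fresh example that are absent from the graph. This is a random quantity, and the usual way to compare it with its Good-Turing estimate has three parts: compare the two means, concentrate the estimate, and concentrate the missing mass. The standard tools for the last part do not apply here, because pairs arrive in cliques and can be positively correlated.

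This note replaces all three parts with one step, which we call \emph{leave-one-out reweighting}. We work directly with the total leave-one-out error $Z$. Deleting an example can raise $Z$ a great deal, but can lower it only slightly. That one-sided fact gives inequality \eqref{eq:key} below for every nondecreasing test function. A step function and a ramp then give the theorem.

\section{Related Work}

The argument touches three subjects: colored feature representations, missing mass estimation, and tail bounds from size biasing.

\subsection{Feature Coloring}

Merging mutually exclusive features through a coloring was used in LightGBM \cite{lgbm}. The fidelity theorem, and its reduction to a count of new edges, are from \cite{cl}. We keep that reduction, and we know of no later proof of the theorem. To bound a collision probability we condition on all vertices but one, the standard observation behind Glauber dynamics for colorings \cite{jerrum}.

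\subsection{Good-Turing Estimation}

The estimator goes back to \cite{good}, and the three-part analysis to McAllester and Schapire \cite{ms}. Concentration of the classical missing mass was sharpened in \cite{mo,bk} using negative association of the occupancy counts. The recent sub-Gaussian bound in \cite{fkrtt} follows the same route. For set-valued observations, \cite{abcf} gives confidence intervals when features are independent. Eriksson \cite{eriksson} allows dependence within sets of bounded size, and uses size bias couplings to concentrate counts such as the number of singletons.

Mean-square bounds that treat a leave-one-out error directly begin with \cite{rw}; see \cite{cdh} for a general modern form. The closest to our argument is Theorem~2.1 of Maurer \cite{maurer}. It centers the estimator at the average leave-one-out missing mass, as our $Z$ does, and gives a variance bound of $3/n$ credited there to Chatterjee. For $k=1$, our estimate \eqref{eq:ramp} is an analogue of that bound restricted to a sublevel set.

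\subsection{Size Bias Recursions}

Ghosh and Goldstein \cite{gg} derived concentration from bounded size bias couplings. Arratia and Baxendale \cite{ab} did so by iterating an inequality between the tail probabilities at two nearby thresholds. Our recursion \eqref{eq:rec} is of their type, except that the sample size decreases along with the threshold. None of the results in this section is assumed below.

\section{Leave-One-Out Reweighting}

We fix notation, state and prove the theorem, and then record a refinement that comes with the proof.

\subsection{Graphs and Collisions}

Identify a vector in $\{0,1\}^D$ with its set $T\subset[D]$ of active indices, and write $K(T)$ for the set of unordered pairs in $T$. Let $T_1,\dots,T_n$ be independent draws from a probability measure $\mu$, and let $\#(e)$ be the number of $j$ with $e\in K(T_j)$. For an integer $k\ge1$, the graph $G^{(k)}$ on $[D]$ has as edges the pairs with $\#(e)\ge k$. Its maximum degree is $\Delta^{(k)}$. The Good-Turing statistic is
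\[
N^{(k)}=\sum_{e:\,\#(e)\le k}\#(e),
\]
which is the closed form of the recursive definition in \cite{cl}.

Given the sample, let $c$ be a uniformly random proper $m$-coloring of $G^{(k)}$, and let $\E_c$ and $\P_c$ refer to this choice. The map $\chi$ keeps the smallest active index of each color and erases the others. A function $f$ is $L$-Hamming-Lipschitz if $|f(\mathbf x)-f(\mathbf y)|\le L\|\mathbf x-\mathbf y\|_1$ for all $\mathbf x,\mathbf y$.

\subsection{Representation Fidelity}

\begin{theorem}\label{thm:main}
Suppose $|T|\le\eta$ almost surely under $\mu$, where $\eta>0$. Let $n,k\ge1$ and $0<\delta<1$. With probability at least $1-\delta$ over the sample, for every $m>\Delta^{(k)}$ and every $L$-Hamming-Lipschitz $f:\{0,1\}^D\to\R$,
\[
\E_c\|f-f\circ\chi\|_{L^1(\mu)}\le\frac{L}{m-\Delta^{(k)}}\left(\frac{N^{(k)}}{n}+\frac{k\eta^2\log\delta^{-1}}{\sqrt n}\right).
\]
In particular, for $m>2\Delta^{(k)}$ the bound holds with denominator $m-2\Delta^{(k)}$, which is Theorem~1 of \cite{cl}.
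\end{theorem}

\begin{proof}
\textbf{Collisions.} Fix the sample and distinct vertices $u,v$. Given the colors of all vertices other than $u$, the color $c(u)$ is uniform on at least $m-\Delta^{(k)}$ values. So $\P_c(c(u)=c(v))\le1/(m-\Delta^{(k)})$, and this probability is zero if $\#(uv)\ge k$. Each index that $\chi$ erases from $T$ is the larger member of a monochromatic pair in $K(T)$. Hence, with $p_e=\mu\{T:e\in K(T)\}$,
\begin{equation}\label{eq:color}
\E_c\|f-f\circ\chi\|_{L^1(\mu)}
\le L\sum_{e=uv}p_e\,\P_c(c(u)=c(v))
\le\frac{L}{m-\Delta^{(k)}}\sum_{e:\,\#(e)<k}p_e .
\end{equation}

Put $r=\eta^2/2$, so that $|K(T)|\le r$ and $\sum_ep_e\le r$. Define
\[
M=\frac1r\sum_{e:\,\#(e)<k}p_e,\qquad N=\frac{N^{(k)}}r,\qquad Z=\sum_{j=1}^nM_j-N .
\]
Here a subscript on $M$, $N$ or $Z$ means that the statistic is recomputed with the listed examples deleted. Deletion can only increase $M$, and $0\le M\le1$ for every sample. In particular $Z\ge nM-N$. We will show that
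\begin{equation}\label{eq:tail}
\P(Z>t)\le e^{-t/\sigma}\quad\text{for all }t\ge0,\qquad\text{where }\sigma=2k\sqrt n .
\end{equation}
At $t=\sigma\log\delta^{-1}$, this gives $rM\le N^{(k)}/n+k\eta^2\log\delta^{-1}/\sqrt n$ with probability at least $1-\delta$, and the theorem follows from \eqref{eq:color}.

\medskip\noindent
\textbf{Reweighting.} Let $y_j=\frac1r|\{e\in K(T_j):\#(e)\le k\}|$, so that $0\le y_j\le1$ and $\sum_jy_j=N$. The pairs counted are those of $T_j$ that occur fewer than $k$ times in the other examples. Given those examples, $y_j$ therefore has mean $M_j$. So the weights
\[
w_j=1+M_j-y_j
\]
are nonnegative, have conditional mean one, and average to $1+Z/n$. In particular $\E Z=0$.

The quantity $U_j=Z_j+M_j+k$ does not depend on $T_j$, and
\begin{equation}\label{eq:gap}
U_j-Z=\sum_{i\ne j}(M_{ij}-M_i)+(N-N_j+k).
\end{equation}
Inserting $T_j$ affects at most $r$ pairs, and changes the contribution of each to $N^{(k)}$ by $1$, $-k$ or $0$. Thus $-k\le N-N_j\le1$, and \eqref{eq:gap} shows that $Z\le U_j$. For every nondecreasing $h:\R\to\R$, it follows that
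\begin{equation}\label{eq:key}
\E\Big[\Big(1+\frac Zn\Big)h(Z)\Big]
=\frac1n\sum_j\E[w_jh(Z)]
\le\frac1n\sum_j\E[w_jh(U_j)]
=\frac1n\sum_j\E\,h(U_j).
\end{equation}
We deduce \eqref{eq:tail} by induction on $n$, choosing $h$ according to the size of $t$.

\medskip\noindent
\textbf{A step, for $t\ge\sigma$.} Take $h(z)=\ind\{z>t\}$ in \eqref{eq:key}. Since $U_j\le Z_j+k+1$, we get, for any $t\ge0$,
\begin{equation}\label{eq:rec}
\Big(1+\frac tn\Big)\P(Z>t)\le\P(Z_1>t-k-1).
\end{equation}
The variable $Z_1$ is distributed as $Z$ for $n-1$ examples. Now let $t\ge\sigma$, so that $t-k-1\ge t-2k\ge0$. If $n=1$, then $Z_1=0$ and the right side vanishes. Otherwise, by induction, it is at most
\[
e^{-(t-2k)/\sigma}=e^{1/\sqrt n}\,e^{-t/\sigma}\le\Big(1+\frac2{\sqrt n}\Big)e^{-t/\sigma}\le\Big(1+\frac tn\Big)e^{-t/\sigma}.
\]

\medskip\noindent
\textbf{A ramp, for $0\le t<\sigma$.} Deleting one example brings a pair into the sum defining $M$ only if the pair occurs in exactly $k$ examples and one of those is deleted. Hence $\sum_j(M_j-M)\le\frac kr\sum_ep_e\le k$. Apply this to each of the $n$ samples with one example removed. Summing \eqref{eq:gap} over $j$ then gives
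\[
\sum_j(U_j-Z)\le nk+n(k+1)\le\tfrac34\sigma^2 .
\]
Let $Y=\max(t-Z,0)$ and $q=\P(Z\le t)$, and take $h(z)=\min(z-t,0)$, so that $h(Z)=-Y$. The difference $h(U_j)-h(Z)$ is at most $U_j-Z$ and vanishes when $Z>t$. So \eqref{eq:key} gives
\begin{equation}\label{eq:ramp}
\E[-ZY]\le\sum_j\E[h(U_j)-h(Z)]\le\tfrac34\sigma^2q .
\end{equation}
On the event $Z\le t$, expanding $(Y-\sigma-t/2)^2\ge0$ gives $2\sigma Y\le-ZY+(\sigma+t/2)^2$. Off this event $Y=0$. Also $\E Y\ge t-\E Z=t$. Therefore
\[
2\sigma t\le\big(\tfrac34\sigma^2+(\sigma+t/2)^2\big)q\le(2\sigma^2+\sigma t)\,q ,
\]
where the last step uses $t<\sigma$. With $x=t/\sigma$, this says $\P(Z>t)\le\frac{2-x}{2+x}$. That is at most $e^{-x}$, because $\log\frac{1+x/2}{1-x/2}=x+\frac{x^3}{12}+\cdots\ge x$.
\end{proof}

\subsection{Sub-Gaussian Deviation}\label{sec:gauss}

At the usual confidence levels, the recursion \eqref{eq:rec} alone proves more than the theorem asks. For $0<t\le n$, apply it successively at those thresholds $t_i=t-i(k+1)$, $i=0,1,\dots$, that are positive. There are at most $n$ of them, and their sum is at least $t^2/(2(k+1))$. Since $1+u\ge e^{2u/3}$ on $[0,1]$,
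\[
\P(Z>t)\le\prod_i\Big(1+\frac{t_i}{n}\Big)^{-1}\le\exp\Big(-\frac{t^2}{3(k+1)n}\Big).
\]
For $t>n$ the probability is zero, as $Z\le n$. So Thm.~\ref{thm:main} also holds with its deviation term replaced by
\[
\frac{\eta^2}{2}\sqrt{\frac{3(k+1)\log\delta^{-1}}{n}} .
\]
This is no larger than the original term whenever $\delta\le e^{-3/2}\approx0.22$. The ramp is needed only to cover larger $\delta$.

\section{Evaluation}

We compare the proof with the argument in \cite{cl}. After reducing to new edges, that argument averages over the training set, obtains $\E M\le\E N/n$, and applies McDiarmid's inequality to $N^{(k)}$. Along the way it takes the random degree $\Delta^{(k)}$ outside the average. What it controls is thus the mean $\E M$.

In the theorem, however, the graph, its degree and the hypothesis on $m$ all depend on the sample. We therefore read the expectation as one over the coloring of the realized graph, and this requires control of $M$ itself. McDiarmid's inequality does not supply that control: if a pair with $p_e=1/2$ occurs exactly $k$ times, one deletion moves $rM$ by at least $1/2$, whatever $n$ is. McDiarmid's inequality also yields a multiple of $\sqrt{\log\delta^{-1}}$, which exceeds the stated term when $\delta$ is near $1$.

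Completing the original route would take a separate concentration theorem for the missing mass of dependent pairs, a union bound, and a further argument for $\delta$ near $1$. In our proof, inequality \eqref{eq:key} and its two test functions do the work of all of these, and of McDiarmid's inequality as well. Neither $M$ nor $N$ has to be concentrated. The heavy pair above causes no trouble, because deleting one of its occurrences moves $M$ in the direction that \eqref{eq:key} allows.

\section{Discussion}

No proof of the theorem for the realized sample can avoid a tail bound for $nM-N$. To see this, let $f$ be the Hamming weight, fix the sample, and let $m\to\infty$. A nonadjacent pair is monochromatic with probability $(1+o(1))/m$, and two distinct pairs are both monochromatic with probability $O(m^{-2})$. So $m\,\E_c\|f-f\circ\chi\|_{L^1(\mu)}\to rM$. There are finitely many possible samples, so the theorem, with either denominator, implies the bound on $rM$ that we drew from \eqref{eq:tail}.

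After \eqref{eq:color}, the only property of $K(T)$ we used was $|K(T)|\le r$. Thus \eqref{eq:tail} and Sec.~\ref{sec:gauss} give Good-Turing upper confidence bounds for any independent, identically distributed subsets of size at most $r$ of a finite set, with arbitrary dependence inside each subset. The case $r=k=1$ is the classical missing mass problem. Both bounds are one-sided, as is the theorem.

\section{Conclusion}

The fidelity theorem for Chromatic Learning follows from a one-vertex conditioning and a reweighting by leave-one-out errors. The resulting bound holds as soon as $m>\Delta^{(k)}$. It concerns uniform colorings, and says nothing about the greedy colorings used in the main experiments of \cite{cl}.

\end{document}
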